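# ANTISYMMETRIC AFFINE KERNELS IN NONSMOOTH INVEX OPTIMIZATION AND THE JACOBI IDENTITY ON CONVEX CONES

Claude

*Autonomous unpublished manuscript*

We prove that, in finite dimension, an alternating product whose multiplications generate automorphisms of an open convex cone without lines is a Lie bracket plus cross products attached to quadrics. From this we obtain, up to an affine quotient, the structure of all locally Lipschitz vectorial problems that are invex on a closed subset of $\mathbb R^n$ for an antisymmetric kernel affine in its first argument. No compactness or coercivity is assumed.

## 1. Introduction

Giannessi [8] and Lee [10] described the efficient and weakly efficient solutions of convex vectorial problems by inequalities of Minty and Stampacchia types. Many later works replace the difference $x-y$ by a kernel $\eta(x,y)$, following Hanson [9]; see, for example, [2, 3]. Santos, Rojas-Medar, and Rufián-Lizana [18] did so for locally Lipschitz objectives and an abstract constraint, using the invexity of Phuong et al. [15].

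The full chain of equivalences in [18, Theorem 4.5] assumes that $\eta$ is antisymmetric and linear in its first argument. The only example given there is $x-y$, so we read "linear" as "affine". Which other problems satisfy these hypotheses? Zălinescu [21] has criticized the use of conditions on kernels whose scope is not understood. Nishioka [13] recently characterized pseudoconvexity through the form of the kernel and proposed classifying invex functions in this way.

We answer the question for an arbitrary closed feasible set in $\mathbb R^n$. After an affine quotient that does not change the values of the objectives, the problem is convex, except that boundary points of the feasible set may be missing, and the kernel is

$$\eta(x,y)=x-y+[x,y]+D(y-x)+\theta^1(x,y)+\cdots+\theta^r(x,y).\tag{1.1}$$

Here $[\cdot,\cdot]$ is a Lie bracket, $D$ is a derivation, and the $\theta^j$ are cross products attached to spheres, hyperboloids, or paraboloids. The convex problem is invariant under the corresponding group. Conversely, invariant convex objectives that are finite near an invariant closed convex set are invex for (1.1). The Lie algebras involved carry an invariant convex cone, and the structure of such algebras is known [12, 20]. Noncompact simple algebras and solvable algebras both occur.

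The main step is a theorem on alternating products that act on a convex cone (Theorem 4.3). Its closest predecessor is the skew-torsion holonomy theorem of Olmos and Reggiani [14] and Nagy [11], which continues work of Agricola and Friedrich [1]. That theorem concerns products preserving a Euclidean metric, and we use it at an isotropy algebra. Galaev [7] studied such products for irreducible complex representations. In our setting the group may be noncompact, and its representation need not preserve a nondegenerate form or be completely reducible.

There is a second difficulty. Invexity gives symmetry of the objectives only locally, and the feasible set itself need not be symmetric. Proposition 3.3 passes from local to global symmetry.

Section 2 contains notation and quoted results. Section 3 reduces the invex problem to an invariant convex one, and Section 4 proves the theorem on cones. In Section 5, we combine the two and return to the variational-like inequalities.

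## 2. Preliminaries

All spaces are real and finite-dimensional. We write $f^0$, $\partial f$, and $T_X$ for the generalized directional derivative, the generalized gradient, and the tangent cone of Clarke [5]. Let $f$ be locally Lipschitz on an open set containing $X\subset\mathbb R^n$. As in [15, 18], $f$ is *invex on $X$ with respect to $\eta$* if

$$\eta(x,y)\in T_X(y),\qquad f(x)-f(y)\ge f^0(y,\eta(x,y)),\qquad \forall x,y\in X.\tag{2.1}$$

We study the problem

$$\text{minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to }x\in X\tag{P}$$

under the following hypothesis.

**(H)** The set $X$ is closed and nonempty, the $f_i$ are invex on $X$ with respect to $\eta$, $\eta(x,y)=-\eta(y,x)$, and each $\eta(\cdot,y)$ is the restriction of an affine map.

By a *kernel* on a space $E$ we mean from now on an antisymmetric map $\eta:E\times E\to E$ that is affine in each variable. Expansion in an affine basis contained in $X$ shows that the map in (H) extends to a kernel on $\operatorname{aff}X$, which we regard as a vector space.

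Given a kernel, put $\theta(x,y)=\eta(x,y)-(x-y)$. The affine vector field $\theta_x=\theta(x,\cdot)$ vanishes at $x$. If $L_x$ is its linear part, then

$$\theta(x,y)=L_x(y-x)=-L_y(x-y),\qquad \eta(x,y)=(I-L_y)(x-y).\tag{2.2}$$

The flow of the field $\eta(x,\cdot)$ is

$$\Phi_x^t(y)=x+e^{-t}e^{tL_x}(y-x).\tag{2.3}$$

Let $G$ be the connected Lie group generated by the flows of the $\theta_x$. Its Lie algebra $\mathfrak g$ is generated by these fields. If a subspace $N$ is invariant under every $L_x$, then, by antisymmetry, the kernel and all these flows descend to $E/N$.

**Lemma 2.1** (Nagumo; see [4]). *If a locally Lipschitz vector field belongs to the contingent cone of a closed set at every point of that set, then its forward flow preserves the set. This applies in particular when it belongs to the Clarke tangent cone.*

A *proper cone* is a nonempty open convex cone whose closure contains no line.

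**Lemma 2.2** (see [19] and [6, Chapter I]). *Let $C$ be a proper cone with dual cone $C^*$, and let $\chi(y)=\log\int_{C^*}e^{-u(y)}du$. Then $\chi$ is smooth on $C$, has positive definite Hessian, and tends to $+\infty$ at boundary points. Each $-d\chi(y)$ is positive on $\overline C\setminus\{0\}$. For every linear automorphism $g$ of $C$, we have $\chi(gy)=\chi(y)-\log|\det g|$.*

An alternating bilinear map $\theta:V\times V\to V$ *acts on* a proper cone $C\subset V$ if $\exp(\theta_x)C=C$ for all $x\in V$. Again $\mathfrak g$ denotes the Lie algebra generated by the $\theta_x$.

For $x\in C$, the map $\exp(\theta_x)$ fixes $x$, so Lemma 2.2 gives $\operatorname{tr}\theta_x=0$. Hence all elements of $\mathfrak g$ are traceless, and $d\chi(y)Ay=0$ for $A\in\mathfrak g$ and $y\in C$. Fix $e\in C$ and write $\langle\cdot,\cdot\rangle=d^2\chi(e)$. Differentiating twice, we obtain

$$\langle Ae,y\rangle+d\chi(e)Ay=0,\tag{2.4}$$

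$$\langle Ay,z\rangle+\langle y,Az\rangle+d^3\chi(e)(Ae,y,z)=0.\tag{2.5}$$

In particular, $A$ is skew-adjoint whenever $Ae=0$.

*Remark 2.3.* For a kernel on $E$, identify the points of $E$ with $\{1\}\times E\subset V=\mathbb R\times E$. Then $\theta$ extends to an alternating bilinear map on $V$ with values in $\{0\}\times E$. If $S\subset E$ is nonempty, open, convex, $G$-invariant, and without lines, this map acts on the proper cone over $S$. Consequently, for each $y\in S$, the operator $L_y$ is skew-adjoint for some scalar product.

## 3. Invex problems and invariant convex problems

Let $\Omega\subset E$ be nonempty, open, and convex, and let $F:\Omega\to\mathbb R$ be convex. We call $(\Omega,F)$ *compatible* with a kernel if, for all $x,y\in\Omega$ and $t\ge0$,

$$\Phi_x^t(y)\in\Omega,\qquad F(\Phi^t_x(y))\le e^{-t}F(y)+(1-e^{-t})F(x).\tag{3.1}$$

**Lemma 3.1.** *Assume* (H). *Let $\Omega$ be the relative interior of $\operatorname{co}X$, and let $F_i$ be the convex envelope of $f_i|_X$. Then $\Phi_x^t(X)\subset X$ for $x\in\operatorname{co}X$ and $t\ge 0$, each $(\Omega,F_i)$ is compatible, and the closure of $F_i$ equals $f_i$ on $X$.*

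*Proof.* For $y\in X$ and $\xi\in\partial f_i(y)$, the affine function $f_i(y)+\xi^T\eta(\cdot,y)$ minorizes $f_i$ on $X$ and equals it at $y$. Thus $F_i$ is finite on $\operatorname{co}X$, and the last assertion holds.

The cone $T_X(y)$ is convex and $f_i^0(y,\cdot)$ is sublinear. Taking convex combinations in (2.1), we get, for $x\in\operatorname{co}X$ and $y\in X$,

$$\eta(x,y)\in T_X(y),\qquad f_i^0(y,\eta(x,y))\le F_i(x)-f_i(y).$$

By Lemma 2.1, $\Phi_x^t$ preserves $X$. Integration along the flow gives

$$f_i(\Phi_x^t(y))\le e^{-t}f_i(y)+(1-e^{-t})F_i(x),\qquad y\in X.$$

Since $\Phi^t_x$ is an affine bijection, convex combinations in $y$ give (3.1). $\square$

**Lemma 3.2.** *Let $(\Omega,F)$ be compatible.*

(a) *The function $F$ is constant on every trajectory in $\Omega$ of a field of $\mathfrak g$.*

(b) *Let $O$ be open, and suppose that $L_y$ has no nonzero real eigenvalue for $y\in O\cap\partial\Omega$. Then, for any $x\in E$, a trajectory of $\theta_x$ that lies in $O$ and meets $\Omega$ lies in $\Omega$.*

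*Proof.* (a) Let $F$ be differentiable at $y$. Differentiating (3.1) at $t=0$ and using (2.2), we see that $dF(y)(I-L_y)$ is a subgradient at $y$. Hence $dF(y)L_y=0$, that is, $dF(y)\theta_x(y)=0$ for every $x\in E$.

Every subgradient is a convex combination of limits of gradients [16, Theorem 25.6]. So all subgradients at any $y\in\Omega$ annihilate $\theta_x(y)$, which proves (a) for the fields $\theta_x$. By the Lie–Trotter product and commutator formulas, the affine fields with this property form a Lie algebra.

(b) Suppose that $y\in O\cap\partial\Omega$ has a unique unit outer normal $\nu$. By (3.1),

$$\nu(I-L_y)(x-y)\le0,\qquad x\in\Omega.$$

Thus $\nu(I-L_y)$ is a multiple of $\nu$, and the hypothesis gives $\nu L_y=0$. Limits of such normals generate the normal cone at every point of $O\cap\partial\Omega$. Therefore both $\theta_x$ and $-\theta_x$ are tangent to $\overline\Omega$ within $O$. By Lemma 2.1, applied with a cutoff, the flow within $O$ preserves $\overline\Omega$ in both time directions. It therefore preserves its interior. $\square$

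Trajectories of $\theta_x$ may leave $\Omega$. Nevertheless, $F$ has a globally invariant extension.

**Proposition 3.3.** *If $(\Omega,F)$ is compatible, there is a $G$-invariant family of affine functions whose supremum equals $F$ on $\Omega$.*

*Proof.* By Alexandrov's theorem [17, Theorem 13.51], at almost every $y_0\in\Omega$ the function $F$ is differentiable and there is a positive semidefinite form $M$ such that

$$dF(y)=dF(y_0)+M(y-y_0,\cdot)+o(|y-y_0|)\tag{3.2}$$

at points $y$ of differentiability. Fix such a $y_0$, and let $a$ be the tangent affine function there. The orbit $\mathcal O=\{a\circ g:g\in G\}$ is a connected analytic manifold. It suffices to prove that all its elements minorize $F$. Indeed, the supremum of all these orbits is then convex, at most $F$, and equal to $F$ on a dense subset of $\Omega$.

Let $N$ be the common null space of the linear parts of the elements of $\mathcal O$. It is invariant under every $L_x$. Let $\rho:E\to E/N$ be the projection, and put

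$$\Omega'=\rho(\Omega),\qquad F'(z)=\inf\{F(y):y\in\Omega,\ \rho y=z\}.$$

The elements of $\mathcal O$ descend to $E/N$, and $a$ supports $F'$ at $z_0=\rho y_0$. Taking infima in (3.1) shows that $(\Omega',F')$ is compatible with the induced kernel.

For $z\in E/N$, define $k_z:\mathcal O\to\mathbb R$ by $k_z(b)=b(z)$. Let $O$ be the set of $z$ for which $k_z$ has a nondegenerate local maximum. This set is open and $G$-invariant.

We first show that $z_0\in O$. Let $A\in\mathfrak g$ have linear part $A'$. By Lemma 3.2(a), $dF(y)A(y)=0$ wherever $dF$ exists. So (3.2) gives

$$da\,A(y_0)=0,\qquad da\,A'=-M(A(y_0),\cdot).$$

Along the curve $a\circ\exp(tA)$, the function $k_{z_0}$ therefore has first derivative zero at $t=0$ and second derivative $-M(A(y_0),A(y_0))$. If the latter vanishes, then $da\,A'=0$, so the velocity $da\,A(\cdot)$ of the curve is zero. Thus $a$ is a nondegenerate local maximum.

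Next, let $z\in O$, and suppose that $L_zv=\kappa v$ in $E/N$, with $\kappa$ real and nonzero. The flow $b\mapsto b\circ\exp(t\theta_z)$ preserves $k_z$. It therefore preserves a compact neighborhood $B$ of the local maximum, namely a component of a superlevel set. The function $b\mapsto db\,v$ is multiplied by $e^{\kappa t}$ along this flow. Being bounded on $B$, it vanishes on $B$, and by analyticity on all of $\mathcal O$. Hence $v=0$.

Lemma 3.2(b) now gives $Gz_0\subset\Omega'$. Every $g\in G$ is a finite product of flows of fields $\theta_x$, so Lemma 3.2(a) gives $F'\circ g=F'$ near $z_0$. Thus $a\circ g^{-1}$ supports $F'$ locally at $gz_0$, and globally by convexity. Since $F\ge F'\circ\rho$, the proof is complete. $\square$

**Theorem 3.4.** *Assume* (H). *There exist an affine surjection $\pi:\operatorname{aff}X\to E$, a kernel $\bar\eta$ on $E$, a closed convex set $Y\subset E$ with nonempty interior, and closed convex functions $\varphi_i:E\to(-\infty,+\infty]$ such that*

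(a) *$f_i=\varphi_i\circ\pi$ on $X$ and $d\pi\,\eta(x,y)=\bar\eta(\pi x,\pi y)$;*

(b) *$\operatorname{int}Y\subset\pi(X)\subset Y$;*

(c) *$Y$ and the $\varphi_i$ are invariant under the group $G$ of $\bar\eta$;*

(d) *no set $\{y:\max_i\varphi_i(y)\le c\}$ contains a line.*

*Proof.* Let $\mathcal A_i$ be the family given by Proposition 3.3 for the pair $(\Omega,F_i)$ of Lemma 3.1. Let $\pi$ be the quotient by the common null space of the linear parts of all elements of $\bigcup_i\mathcal A_i$. The kernel descends, and $\sup\mathcal A_i=\varphi_i\circ\pi$ with $\varphi_i$ closed, convex, and invariant. Two closed convex functions that agree and are finite on $\Omega$ agree on $\overline\Omega$, so (a) holds. An affine function bounded above on a line is constant on it, which gives (d).

From now on we work in $E$. Put $Y=\overline{\pi(\Omega)}$, so that $\operatorname{int}Y=\pi(\Omega)$ and $\pi(X)\subset Y$. Each $y\in\operatorname{int}Y$ is interior to one of the invariant sets in (d). By Remark 2.3, $L_y$ has purely imaginary spectrum. By continuity this holds on $Y$, so Lemma 3.2(b), with $O=E$, shows that $Y$ is invariant.

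Finally, let $z\in\operatorname{int}Y$. By Lemma 3.1, $\pi(X)$ is preserved by $\Phi_x^t$ for $x\in\operatorname{int}Y$ and $t\ge0$. Since $\Phi_z^t(y)\to z$ as $t\to\infty$, the set $\pi(X)$ has points arbitrarily close to $z$. The derivative of $x\mapsto\Phi_x^1(z)$ at $z$ is $I-e^{L_z-I}$, which is invertible. By the implicit function theorem, for every $y$ near $z$ there is an $x$ near $z$ with $\Phi^1_x(y)=z$. Hence $z\in\pi(X)$. $\square$

## 4. Alternating products on convex cones

By Theorem 3.4 and Remark 2.3, it remains to determine the products that act on a proper cone.

*Definition 4.1.* A *block* in $V$ is a subspace $U=W\oplus\mathbb Rh$, with $h\neq0$, together with an injective linear map $u\mapsto u^\flat$ from $U$ to $V^*$. We require that the form $u^\flat(u')$ be symmetric, positive definite on $W$, and such that $h$ is orthogonal to $W$. We identify $\Lambda^2U$ with the Lie algebra $\mathfrak o(U)$ spanned by the operators

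$$(u\wedge u')y=u^\flat(y)u'-u'^\flat(y)u.\tag{4.1}$$

For $x\in V$, let $\iota_x$ denote contraction with the functional $u\mapsto u^\flat(x)$. A *cross product* on the block is a map $(x,y)\mapsto(\iota_xT)y$ with $T\in\Lambda^3U$.

The algebra $\mathfrak o(U)$ preserves each translate of $U$, and it preserves any quadratic form $q$ with $dq(y)u=u^\flat(y)$. Its generic orbits lie on spheres, hyperboloids, or paraboloids, according as $h^\flat(h)$ is positive, negative, or zero.

We use the Euclidean theorem in the following form.

**Lemma 4.2** ([11, Theorem 1.1], [14]). *Let $\mathfrak l\subset\mathfrak{so}(W)$ be an irreducible subalgebra, and suppose that some nonzero three-form $\tau$ satisfies $\iota_x\tau\in\mathfrak l$ for all $x\in W$. If $\mathfrak l\ne\mathfrak{so}(W)$, then $\mathfrak l$ is compact and simple, $W$ is its adjoint representation, and every such form is a multiple of the Cartan form $\langle[x,y],z\rangle$.*

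In both cases $\dim W\ge3$, the algebra $\mathfrak l$ is semisimple, and only scalars commute with it.

**Theorem 4.3.** *Let $\theta$ act on a proper cone $C\subset V$. Then there exist a Lie bracket on $V$, blocks $U_1,\dots,U_r$ with $r\ge0$, and cross products $\theta^j$ on these blocks such that*

$$\theta=[\cdot,\cdot]+\theta^1+\cdots+\theta^r,\qquad \mathfrak g=\operatorname{ad}V\oplus\mathfrak o(U_1)\oplus\cdots\oplus\mathfrak o(U_r).\tag{4.2}$$

*The product of two operators from different summands is zero. In particular, $C$ is an invariant cone in the Lie algebra $(V,[\cdot,\cdot])$.*

The use of a generic orbit below follows [14]. The Jacobiator is treated as an element of a second prolongation, as in [11], and the splitting in Step 2 is the usual Euclidean one [1].

*Proof.* **Step 1: a generic point.** Let $\mathcal T$ be the space of alternating bilinear maps $\sigma:V^2\to V$ with all $\sigma_x\in\mathfrak g$. Let $\mathcal J$ be the space of alternating trilinear maps $J:V^3\to V$ with all $J(x,y,\cdot)\in\mathfrak g$. Both spaces are preserved by the natural action of $\mathfrak g$ on tensors. On $\mathcal T$ this action is

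$$(A\cdot\sigma)_x=[A,\sigma_x]-\sigma_{Ax}.\tag{4.3}$$

The span of the $\sigma_x$, for $\sigma\in\mathcal T$, is thus an ideal containing the generators. So it equals $\mathfrak g$.

Choose $e\in C$ such that $\mathfrak m=\mathfrak ge$ has maximal dimension, and use the scalar product $d^2\chi(e)$. Put

$$\mathfrak k=\{A\in\mathfrak g:Ae=0\},\qquad \mathfrak t=\mathfrak m^\perp.$$

The elements of $\mathfrak k$ are skew-adjoint and preserve $\mathfrak m$, hence also $\mathfrak t$. We claim that

$$\mathfrak k\mathfrak t=0,\qquad\mathfrak k\mathfrak m=\mathfrak m,\qquad\sigma(\mathfrak t,\mathfrak t)=0\quad(\sigma\in\mathcal T).\tag{4.4}$$

Let $\mathfrak p$ be the orthogonal complement of $\mathfrak k$ in $\mathfrak g$ for the scalar product $\operatorname{tr}(AB^T)$. For small $v\in\mathfrak t$, the space $\mathfrak p(e+v)$ is a complement of $\mathfrak t$, while $\mathfrak k(e+v)=\mathfrak kv\subset\mathfrak t$. Maximality gives $\mathfrak kv=0$. Next, $\mathfrak m$ is spanned by the vectors $\sigma_xe=-\sigma_ex$, and $\sigma_e\in\mathfrak k$. This gives the second identity. Finally, for $v\in\mathfrak t$ we have $\sigma_ve=-\sigma_ev=0$. So $\sigma_v\in\mathfrak k$, which gives the third.

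For $b\in\mathfrak m$, let $A_b$ be the element of $\mathfrak p$ with $A_be=b$. Since $[\mathfrak k,\mathfrak p]\subset\mathfrak p$,

$$[K,A_b]=A_{Kb},\qquad K\in\mathfrak k.\tag{4.5}$$

**Step 2: the Euclidean pieces.** Let $\mathcal S=\{J(e,\cdot,\cdot):J\in\mathcal J\}$. This space is $\mathfrak k$-invariant. For $\tau\in\mathcal S$, every $\tau_x$ lies in $\mathfrak k$, so $\langle\tau(x,y),z\rangle$ is a three-form. By (4.3), the $\tau_x$ span an ideal $\mathfrak k'$ of $\mathfrak k$.

Decompose $V$ orthogonally as $W_0\oplus W_1\oplus\cdots\oplus W_r$, where $W_0$ is the common null space of $\mathfrak k'$ and the other summands are irreducible under $\mathfrak k'$. For $i\ne j$, antisymmetry gives $\tau(W_i,W_j)\subset W_i\cap W_j=0$. It follows that $\mathfrak k'=\mathfrak l_1\oplus\cdots\oplus\mathfrak l_r$, where

$$\mathfrak l_j=\operatorname{span}\{\tau_x:\tau\in\mathcal S,\ x\in W_j\}$$

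acts irreducibly on $W_j$ and vanishes on $W_j^\perp$. Lemma 4.2 applies to each $\mathfrak l_j$.

The spaces $W_1,\dots,W_r$ lie in $\mathfrak m$ and are pairwise inequivalent $\mathfrak k'$-modules. The connected group of $\mathfrak k$ permutes them, and hence preserves each one. Moreover, every $K\in\mathfrak k$ agrees on $W_j$ with an element of $\mathfrak l_j$. Indeed, $K$ normalizes this semisimple algebra, so on $W_j$ it differs from one of its elements by a commuting operator. That operator is scalar and skew-adjoint, hence zero.

**Step 3: construction of a block.** Fix $j\ge1$, and write $W=W_j$ and $\mathfrak l=\mathfrak l_j$. For $y\in W^\perp$, the map $W\ni b\mapsto A_by$ is $\mathfrak l$-equivariant by (4.5). It therefore has values in $W$ and equals $\alpha(y)b$ for a linear form $\alpha$. Extend $\alpha$ by zero on $W$, and note that $\alpha(e)=1$.

For $b,y\in W$, the component of $A_by$ in $W^\perp$ is an $\mathfrak l$-invariant bilinear map. So it equals $-\langle b,y\rangle h$ for some $h\in W^\perp$. Thus

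$$A_by=\alpha(y)b-\langle b,y\rangle h+\Gamma_by,\qquad b\in W,\ y\in V,\tag{4.6}$$

where $\Gamma_b$ preserves $W$, vanishes on $W^\perp$, and depends equivariantly on $b$. Since $d\chi(e)$ vanishes on $\mathfrak m$, equation (2.4) gives $d\chi(e)h=1$, so $h\neq0$. Therefore $U=W\oplus\mathbb Rh$ is a block, with $b^\flat=\langle b,\cdot\rangle$ and $h^\flat=\alpha$. Substituting (4.6) in (4.5) gives

$$Kh=0,\qquad\alpha\circ K=0,\qquad K\in\mathfrak k.\tag{4.7}$$

In particular, $\alpha$ vanishes on $\mathfrak m$, by (4.4).

We claim that $\Gamma_b\in\mathfrak l$. If $\mathfrak l=\mathfrak{so}(W)$, the invariant cubic form $d^3\chi(e)|_W$ is zero, and (2.5) proves the claim.

In the adjoint case, choose $J\in\mathcal J$ such that $\tau=J(e,\cdot,\cdot)$ is nonzero on $W$. For $b\in W$, put $\tau'=(A_b\cdot J)(e,\cdot,\cdot)\in\mathcal S$. We have $J(b,b,\cdot)=0$ and $[\tau_b,A_b]=A_{\tau(b,b)}=0$. Hence

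$$\tau'_b=[A_b,\tau_b]-J(b,b,\cdot)-\tau_{A_bb}=-\tau_{A_bb}.$$

On $W$, we have $\tau_h=0$, and Lemma 4.2 gives $\tau'=\mu(b)\tau$ with $\mu$ linear. Since $x\mapsto\tau_x$ is injective on $W$, we obtain $\Gamma_bb=-\mu(b)b$. Equivariance makes $\mu$ invariant under $\mathfrak l$, so $\mu=0$.

Now (2.5) gives $d^3\chi(e)(b,b,b)=0$ on $W$, and then shows that every $\Gamma_b$ is skew-adjoint. So $\langle\Gamma_by,z\rangle$ is an invariant three-form on a compact simple Lie algebra. Such a form is a multiple of the Cartan form, and the claim follows.

Consequently, $\mathfrak g_j:=\mathfrak l+h\wedge W$ is contained in $\mathfrak g\cap\mathfrak o(U)$ and contains $A_b$ for every $b\in W$.

**Step 4: splitting of $\mathfrak g$.** Define the subalgebra

$$\mathfrak c_j=\{A\in\mathfrak g:Au=0\text{ and }u^\flat\circ A=0\text{ for all }u\in U\}.$$

By (4.7), it contains every $K\in\mathfrak k$ that vanishes on $W$. We show that it also contains $A_c$ for $c\in\mathfrak m\cap W^\perp$.

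By (4.5), $A_c$ commutes with $\mathfrak l$. So it preserves $W^\perp$ and acts on $W$ as a scalar $\lambda(c)$. Equation (4.5) also gives $\lambda(Kc)=0$ for $K\in\mathfrak k$, and thus $\lambda=0$ by (4.4). For nonzero $b\in W$, the operator $B=[A_c,h\wedge b]\in\mathfrak g$ is therefore

$$By=-\langle b,y\rangle A_ch-\alpha(A_cy)b.$$

Since $Be=-\alpha(c)b=0$, we have $B\in\mathfrak k$, so $B$ preserves $W$ and $W^\perp$. But the formula shows that $B$ maps each of these spaces into the other. Hence $B=0$, which means that $A_ch=0$ and $\alpha\circ A_c=0$. Thus $A_c\in\mathfrak c_j$.

Together with the end of Step 2, this gives $\mathfrak g=\mathfrak g_j+\mathfrak c_j$. An element of $\mathfrak o(U)$ that vanishes on $W$ is zero. So the sum is direct, and $\mathfrak g_j=\mathfrak g\cap\mathfrak o(U)$ is a subalgebra. Products of an element of $\mathfrak g_j$ and an element of $\mathfrak c_j$ vanish in both orders. The preceding argument also shows that $\mathfrak g_i\subset\mathfrak c_j$ for $i\ne j$. Put $\mathfrak g_0=\bigcap_j\mathfrak c_j$, with $\mathfrak g_0=\mathfrak g$ if $r=0$. We obtain a decomposition into ideals

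$$\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\cdots\oplus\mathfrak g_r.\tag{4.8}$$

**Step 5: splitting of $\theta$ and the Jacobi identity.** Let $\theta^j_x$ be the component of $\theta_x$ in $\mathfrak g_j$. These components generate $\mathfrak g_j$.

Fix $j\ge1$. For $b\in W$, we have $b^\flat(\theta^j_xx)=b^\flat(\theta_xx)=0$. Thus $\theta_x^jx=P(x)h$ for a quadratic form $P$. By (4.1), $(Ax)^\flat(x)=0$ for every $A\in\mathfrak o(U)$. So $P(x)\alpha(x)=0$ identically, and $P=0$. Hence $\theta^j$ is alternating.

The form $(\theta^j_xy)^\flat(z)$ is now alternating in all three variables, and it depends on $z$ only through the functional $u\mapsto u^\flat(z)$. These functionals fill $U^*$, so the form comes from a trivector $T\in\Lambda^3U$. Therefore $\theta^j$ is a cross product.

It follows that $\theta^0$ is alternating. Its Jacobiator is given by $J(x,y,\cdot)=[\theta^0_x,\theta^0_y]-\theta^0_{\theta^0(x,y)}$ and belongs to the $\mathfrak g$-module

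$$\mathcal J_0=\{J\in\mathcal J:J(x,y,\cdot)\in\mathfrak g_0\text{ for all }x,y\}.$$

We show that $\mathcal J_0=0$. Every $J\in\mathcal J_0$ satisfies $J(e,x,\cdot)\in\mathfrak k'\cap\mathfrak g_0=0$. Applying this to $A\cdot J$ gives $J(Ae,\cdot,\cdot)=0$ for all $A\in\mathfrak g$. So $J$ vanishes whenever one argument lies in $\mathfrak m$. It also vanishes on $\mathfrak t^3$, by (4.4) applied to $J(v,\cdot,\cdot)\in\mathcal T$. Hence $J=0$. Thus $\theta^0$ is a Lie bracket and $\mathfrak g_0=\operatorname{ad}V$.

**Step 6: $\mathfrak g_j=\mathfrak o(U)$.** Suppose that $\mathfrak l\ne\mathfrak{so}(W)$. The identity

$$[h\wedge b,h\wedge b']=\alpha(h)\,b\wedge b'$$

forces $\alpha(h)=0$, so $h\wedge W$ is an ideal of $\mathfrak g_j$. Write $T=h\wedge R+T_0$, with $R\in\Lambda^2W$ and $T_0\in\Lambda^3W$. The operators $\alpha(x)R+\iota_xT_0$ then generate $\mathfrak l$. Since $\mathfrak l$ is not abelian, $T_0\neq0$. By Lemma 4.2, $R=\iota_wT_0$ for some $w\in W$.

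For $x=e-w$ we get $\iota_xT=0$. By antisymmetry, every $\theta^j_y$ annihilates $x$, and hence so does $\mathfrak g_j$. But $(h\wedge b)x=b+\langle b,w\rangle h\neq0$ for $b\ne0$. This contradiction completes the proof. $\square$

**Corollary 4.4.** *Let $\theta\ne0$ act on a proper cone $C$, and suppose that the algebra $(V,\theta)$ has no nontrivial ideals. Then either it is a simple Lie algebra of Hermitian type, or $C$ is a Lorentz cone and $\theta$ is a cross product for its Lorentzian form.*

*Proof.* If $r=0$, then $V$ is a simple Lie algebra with an invariant proper cone, and such an algebra is Hermitian [20]. Otherwise, $U_1$ is an ideal, so $V=U_1$ and the other summands in (4.2) vanish. The form $u^\flat(u')$ is then nondegenerate. It is not definite, because the full rotation group preserves no proper cone. Hence it is Lorentzian. The orbit of a spacelike vector contains its opposite, so $C$ is one of the two timelike cones. $\square$

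## 5. Structure of the problems and efficient solutions

A block in the affine space $E$ will mean a block of $\mathbb R\times E$ contained in $\{0\}\times E$. Its forms $u^\flat$ are affine functions on $E$, and the elements of $\mathfrak o(U)$ are affine vector fields.

**Theorem 5.1.** (1) *Assume* (H), *and let $\pi,\bar\eta,Y,\varphi_i$ be as in Theorem 3.4. Then $\bar\eta$ has the form* (1.1), *for a Lie bracket on $E$, a derivation $D$, and cross products on blocks $U_j$. The set $Y$ and the functions $\varphi_i$ are invariant under the flows of each $\mathfrak o(U_j)$ and of the fields*

$$y\longmapsto[x,y]+D(y-x),\qquad x\in E.\tag{5.1}$$

*The Lie algebra $\mathbb R\ltimes_DE$ contains an invariant proper cone.*

(2) *Conversely, let $\eta$ have the form* (1.1). *Let $Y$ be nonempty, closed, and convex, and let the $\varphi_i$ be convex and finite on an open convex set containing $Y$. If $Y$ and the $\varphi_i|_Y$ are invariant under these flows, then they satisfy* (H).

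*Proof.* (1) For large $c$, the set

$$S_c=\operatorname{int}\{y\in Y:\max_i\varphi_i(y)\le c\}$$

is nonempty, convex, invariant, and without lines. Apply Theorem 4.3 to the cone over $S_c$. All elements of $\mathfrak g$ have values in $\{0\}\times E$. Hence this subspace contains the blocks and is an ideal for the bracket. Take $D$ to be the restriction of $\operatorname{ad}(1,0)$ to it. Every summand of (4.2) lies in $\mathfrak g$, so the invariance follows from Theorem 3.4(c).

(2) By the Lie–Trotter formula, the flow of $\theta_x$ preserves $Y$ and the $\varphi_i|_Y$. So $\theta(x,y)\in T_Y(y)$ and $\varphi_i^0(y,\theta(x,y))=0$. Adding $x-y$ and using convexity and sublinearity, we obtain (2.1). $\square$

*Examples 5.2.* (a) Let $E$ be the space of real symmetric matrices of order $2k$, and let $Q$ be the standard symplectic matrix. The bracket $[x,y]=xQy-yQx$ generates the congruences $y\mapsto gyg^T$ with $g$ symplectic. Hence $-\log\det$ is invex on $\{y:y+iQ\succeq0\}$ with respect to $x-y+[x,y]$. This Lie algebra is simple and noncompact.

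(b) Let $E=\mathbb C^k\times\mathbb R^m$, and let $H$ be an $m$-tuple of positive semidefinite Hermitian forms, linear in the first variable. If $\psi:\mathbb R^m\to\mathbb R$ is convex and nondecreasing, then $\psi(z+H(w,w))$ is invex on $E$ for the kernel with

$$\theta\big((w,z),(w',z')\big)=\big(i(w'-w),\,-2\operatorname{Im}H(w,w')\big).$$

Indeed, these fields preserve $z'+H(w',w')$. The Lie algebra is solvable. Thus noncompact groups occur even without constraints.

(c) On Minkowski space, $-\log(y_0^2-|y'|^2)$ is invex on $\{y_0\ge(1+|y'|^2)^{1/2}\}$ with respect to $x-y$ plus any Lorentzian cross product. For $T=h\wedge(b_1\wedge b_2+b_3\wedge b_4)$, in an orthonormal basis, the Jacobi identity fails at $(b_1,b_2,b_3)$. So the blocks cannot be omitted.

(d) For any nonempty closed set $Z$, take $X=Z\times[0,1]$ and $\eta((z,s),(z',s'))=(0,s-s')$, with objectives that are finite convex functions of $s\in\mathbb R$. So the quotient $\pi$ cannot be omitted.

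The next result contains a general form of diagonalization, of which Williamson's normal form in Example 5.2(a) is an instance.

**Corollary 5.3.** *Assume* (H). *There is an affine subspace $\Sigma\subset E$ such that $\bar\eta(x,y)=x-y$ on $\Sigma\times\Sigma$ and the closure of every $G$-orbit in $\operatorname{int}Y$ meets $\Sigma\cap\operatorname{int}Y$. In particular, $\varphi(\operatorname{int}Y)=\varphi(\Sigma\cap\operatorname{int}Y)$.*

*Proof.* Take $e$ and $\mathfrak t$ from Step 1 for the cone over one nonempty $S_c$, and put $\Sigma=\{y:(1,y)\in\mathfrak t\}$. The first assertion follows from (4.4).

An orbit in $\operatorname{int}Y$ lies in some $S_{c'}$. So does its closure, because the function $\chi$ of the cone over $S_{c'}$ is constant on the orbit. The sets $\overline{S_c}$ and $\overline{S_{c'}}$ have the same recession cone. By Lemma 2.2, the affine function $y\mapsto-d\chi(e)(1,y)$, formed with the cone over $S_c$, is therefore coercive on $\overline{S_{c'}}$.

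This function attains its minimum over the orbit closure at some point $y$. There $d\chi(e)A(1,y)=0$ for all $A\in\mathfrak g$, and (2.4) gives $y\in\Sigma$. The last assertion follows from the continuity of $\varphi$ on $\operatorname{int}Y$. $\square$

Theorem 4.5 of [18] assumes, in addition to (H), that $X$ is compact and is an invex set. These assumptions remove every term of (1.1) except the first.

**Corollary 5.4.** *Assume* (H). *If $X$ is compact and $y+\eta(x,y)\in X$ for all $x,y\in X$, then $\pi(X)=Y$ and $\bar\eta(x,y)=x-y$.*

*Proof.* The first equality follows from Theorem 3.4(b). For $y\in\operatorname{int}Y$, the map $x\mapsto y+(I-L_y)(x-y)$ preserves the compact set $Y$, so the powers of $I-L_y$ are bounded. By Remark 2.3, $L_y$ is skew-adjoint for some scalar product. If it were nonzero, $I-L_y$ would have an eigenvalue of modulus greater than one. Hence $L_y=0$ on $\operatorname{int}Y$, and so $\theta=0$. $\square$

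Those two assumptions are not needed for the relations with variational-like inequalities. We say that $y\in X$ solves MVLI if

$$\big(\xi_1^T\eta(x,y),\dots,\xi_p^T\eta(x,y)\big)\notin-\mathbb R_+^p\setminus\{0\}\tag{5.2}$$

for all $x\in X$ and all $\xi_i\in\partial f_i(x)$. The inequality WMVLI is obtained by using $-\operatorname{int}\mathbb R_+^p$ on the right. The point $y$ solves WSVLI if, for every $x\in X$, this weak relation holds for some $\xi_i\in\partial f_i(y)$.

The following proof adapts the argument of Giannessi [8] to the flow (2.3). For related results under Condition C, see [2].

**Corollary 5.5.** *Assume* (H). *A point is an efficient solution of* (P) *if and only if it solves MVLI. It is weakly efficient if and only if it solves WMVLI, and if and only if it solves WSVLI.*

*Proof.* For $\xi_i\in\partial f_i(x)$, invexity and antisymmetry give $\xi_i^T\eta(x,y)\ge f_i(x)-f_i(y)$. So each Minty inequality is necessary.

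Conversely, let $z\in X$ satisfy $f(z)\le f(y)$, and put $x_t=\Phi_y^t(z)\in X$. By (2.3) and invariance,

$$f_i(x_t)=\psi_i(e^{-t}),\qquad\psi_i(s)=\varphi_i\big(\pi y+s(\pi z-\pi y)\big).$$

Each $\psi_i$ is convex and continuous on $[0,1]$, and $\psi_i\le\psi_i(0)$. Thus it is either constant or has negative left derivative at all small $s>0$. The second case holds if $f_i(z)<f_i(y)$.

For large $t$, it follows that $f_i^0(x_t,\eta(y,x_t))\ge0$, with strict inequality whenever $f_i(z)<f_i(y)$. Choose $\xi_i\in\partial f_i(x_t)$ attaining these values. By antisymmetry, MVLI fails if $f(z)\neq f(y)$, and WMVLI fails if all components of $f(z)$ are smaller than those of $f(y)$.

Finally, WSVLI fails exactly when some $x\in X$ satisfies $f_i^0(y,\eta(x,y))<0$ for all $i$. By (2.1), this happens if $y$ is not weakly efficient. If it happens, all $f_i$ decrease strictly along $\Phi_x^t(y)\in X$ for small $t>0$, so $y$ is not weakly efficient. $\square$

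## 6. Conclusions

An alternating product acting on a proper cone satisfies the Jacobi identity once finitely many cross products are split off. This determines the scope of antisymmetric affine kernels for locally Lipschitz problems on closed subsets of $\mathbb R^n$. Up to an affine quotient and boundary points of the feasible set, these problems are convex and invariant under an adjoint group and the groups of certain quadrics. We have not described the components of the kernel along the fibers of the quotient, where the objectives are constant, nor treated infinite-dimensional spaces.
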